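# Synaptic release statistics set the minimal information loss of coarse-grained Markovian spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-grained models of spiking neuronal networks (SNNs) count neurons instead of following them, so they must give many neurons the same synaptic drive. We ask how much information this necessarily destroys. We study Markovian networks with annealed connections, in which spikes fill pools of pending kicks. The loss is the relative entropy on the record of all neuronal events, kicks included. In populations of at least two neurons, a common drive can be lossless if and only if the number of kicks released per spike is Poisson. For bounded, nonconstant release, we compute the least loss over all models that sort each population into $K$ classes by its recorded history, to leading order for large populations and pools. The answer is a Gaussian quantization error governed by one Riccati equation per connection. With one class and steady activity, a connection costs $(\sqrt F-1)^2/(4\tau)$ nats per neuron per unit time, where $F$ is the Fano factor of release and $\tau$ is the synaptic timescale. For $N$ neurons with pools of order $N$, the total loss on a fixed time interval is of order $N$, unless $F=1$ on every connection, in which case it is bounded. The proofs rest on a sector free of zeros of the conditional generating functions of the pools.

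## Highlights

- Poisson release, and no other release law, makes a common synaptic drive exact in a finite Markovian network. Fast decorrelation is not needed.
- For bounded, nonconstant release, one additional differential equation per connection gives the minimal loss for large populations and pools, at any level of synchrony.
- In this regime, neither faster synapses nor ever smaller kicks remove the loss. Its leading term vanishes when release has Fano factor one.

## 1 Introduction

Population models make the collective behavior of SNNs accessible to analysis. Rate equations, Fokker–Planck equations, kinetic theories and refractory density methods all describe groups of neurons that are treated alike [2–5]. Each discards something about the input to the individual neuron.

Chang, Li, Wang, Tao and Xiao [1], building on [6, 7], isolate this step. They replace each synaptic conductance by a pool of *pending kicks*, which act on the voltage after independent exponential delays. Their Assumption 1 says that pools quickly forget their history. It leads to a coarse-grained (CG) model in which a whole population shares one drive, and then to differential equations that agree well with simulations. They describe the reduction as minimizing information loss, but do not define or evaluate that loss.

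Their model makes a precise question possible. *What is the least information that a model with shared drives must lose, and when is it zero?*

There are two difficulties. First, pools are hidden, and their conditional moments given the observed activity do not satisfy closed equations. Second, the spikes that fill the pools come from the same network and may be strongly synchronized.

Relative entropy is an established criterion for reducing Markov models [8–10], and filtering is an established way to eliminate hidden variables [11]. The resulting quantities are usually simulated or evaluated by moment closure. Such closures need justification, since a Gaussian approximation can give the wrong information rate even at large copy numbers [12].

In this study, we measure the loss on the record of all neuronal events, including the times at which kicks take effect. We obtain three results.

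1. With Poisson release, a common drive is exact for every network size and synaptic timescale. If each population has at least two neurons, no other release law has this property (Theorem 1).
2. For bounded, nonconstant release, we determine the minimal loss with $K$ drives per population. The error per neuron and unit time vanishes as populations and pools grow, uniformly over voltage dynamics (Theorem 2).
3. Under the same hypotheses, one linear variable per pool removes the leading loss. When the Fano factor is one, this variable is common to the population (Theorem 3).

The key observation is that a kick *differentiates* the conditional generating function of a pool. A theorem of Sendov and Sendov [13] then keeps the zeros of this function outside a fixed sector. An argument based on Michelen and Sahasrabudhe [14] turns this into cumulant bounds that hold along every history. We know of no earlier evaluation of this minimal loss.

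Section 2 defines the loss and settles the exact case. Section 3 derives the Riccati equation, and Section 4 uses it to compute the loss. Section 5 compares the results with previous methods, and Section 6 discusses their scope. Two technical lemmas are proved in the Appendix.

## 2 Information loss in a Markovian SNN

### 2.1 Networks with pending kicks

Consider populations $Q\in\{E,I\}$ of sizes $N^Q$, with $N=N^E+N^I$. Neuron $i$ has a state $v_i$ in a finite set $\Gamma$ and two integer pools $H_i^E,H_i^I\ge0$.

**Events.** A type-$Q$ neuron has *intrinsic events* at a finite rate $r^Q(v_i)$. These represent leak, external input and the end of refractoriness. For $R\in\{E,I\}$, it receives *$R$-kicks* at rate $H_i^R/\tau^R$, and each lowers $H_i^R$ by one. At every event, the new state and the decision whether to spike are drawn from a law depending only on $Q$, the old state and the kind of event. These laws are arbitrary. In particular, a kick may leave a refractory neuron unchanged.

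**Release.** When a type-$R$ neuron spikes, every type-$Q$ neuron adds an independent copy of an integer variable $B^{QR}\ge0$ to its $R$-pool. The spiking neuron is included among the possible targets. We assume that $B^{QR}$ has positive mean and finite moments of all orders. Omitting superscripts, write
$$
g(z)=\mathbb E z^B,\qquad b=\mathbb EB,\qquad \sigma^2=\operatorname{Var}B,\qquad F=\sigma^2/b .
$$
Let $A^R(t)$ be the number of type-$R$ spikes in $(0,t]$.

**Initial state.** The initial $v_i$ are deterministic. The pools start independently with generating functions $g^{n_0}$ for an integer $n_0\ge1$, as if $n_0$ spikes had just arrived.

Rates grow at most linearly with the pools. By Gronwall's inequality, the number of events in a bounded interval has finite moments of all orders.

This framework contains the annealed Markov network of [1], with instantaneous external input and exponential refractory periods. There
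$$
B=h\cdot\mathrm{Bernoulli}(p),\qquad h=\lfloor S/a\rfloor,\qquad F=h(1-p), \tag{1}
$$
where $p$ is the projection probability, $S$ the synaptic weight and $a$ the voltage bin size.

### 2.2 Coarse-grained models and their loss

The *record* lists the time, neuron, kind and outcome of every event. It does not list pool sizes or released amounts. Let $\mathbf P_T$ be its law on $[0,T]$.

A *reduced model* is a law $\widetilde{\mathbf P}$ of records given by event intensities, which may depend on the whole past record. It is a **$K$-class model** if, at each time, each population splits into at most $K$ classes within which all neurons have the same $E$-kick rate and the same $I$-kick rate. The classes may also depend on the past record. The minimal information loss is
$$
L_K(T)=\inf\big\{\mathrm{KL}(\mathbf P_T\,\|\,\widetilde{\mathbf P}_T):\ \widetilde{\mathbf P}\text{ is a $K$-class model}\big\}.
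$$

A counting model defines a law of records by assigning each transition to a uniformly chosen neuron in the relevant state. In the CG model of [1], the total rate of recurrent $R$-jumps does not depend on the voltage. It is therefore a one-class model, once refractory neurons receive ineffective kicks at that same rate. Letting the drive depend on $K$ voltage bins gives a $K$-class model.

The simplest one-class model is the **mean-driven model**. It keeps the intrinsic rates and outcome laws of the network, and gives every type-$Q$ neuron the $R$-kick rate $\mu^{QR}/\tau^R$, where
$$
d\mu=-\frac{\mu}{\tau}\,dt+b\,dA,\qquad \mu(0)=bn_0. \tag{2}
$$
In this model, the numbers of neurons in each state and the four variables $\mu^{QR}$ together form a Markov process.

We use the standard consequence of the point-process likelihood formula [15]. If two laws have intensities $\lambda_e$ and $\tilde\lambda_e$ for a finite set of events $e$, then
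$$
\mathrm{KL}(\mathbf P_T\|\widetilde{\mathbf P}_T)=\mathbb E\int_0^T\sum_e\varphi(\lambda_e,\tilde\lambda_e)\,dt,
\qquad \varphi(x,y)=x\log\frac xy-x+y. \tag{3}
$$
Here $\varphi(0,y)=y$, and $\varphi(x,0)=\infty$ for $x>0$. All expectations below refer to the true network.

### 2.3 The conditional law of the pools

**Lemma 1.** *Given the record up to time $t$, the pools are independent. The conditional generating function $G$ of a pool evolves as follows, up to normalization:*

- *over a time $\delta$ without events, $G(z)\mapsto G(e^{-\delta/\tau}z)$;*
- *at a kick from this pool, $G\mapsto G'$;*
- *at a spike of the presynaptic population, $G\mapsto gG$.*

*If a kick causes a spike, the second rule precedes the third. Other events leave $G$ unchanged.*

*Proof.* Fix the record. The path of a pool is then determined by its own releases. The joint density of the record and all releases is a factor depending only on the record, times one factor per pool:
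$$
\Pr(\text{its releases})\;\prod_{\text{its kicks }t_k}\frac{H(t_k-)}{\tau}\;\exp\Big(-\frac1\tau\int_0^tH\Big).
$$
This factor is zero if the pool would become negative. Bayes' formula gives independence. The weight of $\{H=n\}$ is multiplied by $e^{-n\delta/\tau}$ during silence. At a kick it is multiplied by $n$ and moved to $n-1$. At a spike the weights are convolved with the law of $B$. ∎

Let $m_i^R(t)$ be the conditional mean of $H_i^R(t)$. Relative to the record, the intensity of $R$-kicks to neuron $i$ is $m_i^R(t-)/\tau^R$ [15].

In Eq. (3), the log-sum inequality shows that it is optimal to keep the true intrinsic rates and outcome laws. Within a class, $\sum_i\varphi(m_i,y)$ is smallest when $y$ is the class average. Hence
$$
L_K(T)=\mathbb E\int_0^T\sum_Q\min_{\mathcal C}\sum_{i\in Q}\sum_R\frac{\varphi(m_i^R,\bar m_i^R)}{\tau^R}\,dt. \tag{4}
$$
Here $\mathcal C$ ranges over partitions of population $Q$ into at most $K$ classes, and a bar denotes the average over the class of $i$. There are finitely many partitions, so a minimizer can be chosen predictably.

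### 2.4 Poisson release makes coarse-graining exact

**Theorem 1.** *If all four release laws are Poisson, the network and the mean-driven model have the same law of records. Given the record, the pools are independent Poisson variables with means $\mu^{QR}(t)$.*

*Conversely, if $N^E,N^I\ge2$ and $L_1(T)=0$ for some $T>0$, then all four release laws are Poisson.*

*Proof.* When $g(z)=e^{b(z-1)}$, the rules of Lemma 1 preserve the family $G(z)=e^{\mu(z-1)}$. Silence multiplies $\mu$ by $e^{-\delta/\tau}$, a kick leaves it unchanged, and a spike adds $b$. Thus $m_i^R=\mu^{QR}$, and the two models have the same intensities.

Conversely, let $L_1(T)=0$ and take distinct $i,j\in Q$. By Eq. (4), $m_i^R(t)=m_j^R(t)$ almost surely for almost every $t<T$. With positive probability, the only event in $[0,t]$ is an $R$-kick to $i$.

Put $G_0=g^{n_0}$ and $u=e^{-t/\tau}$. On this event, the generating functions for $i$ and $j$ are proportional to $G_0'(uz)$ and $G_0(uz)$. If the kick caused a type-$R$ spike, both carry the same extra factor, which adds equally to their means. Therefore
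$$
0=m_i^R-m_j^R=u\Big(\frac{G_0''}{G_0'}-\frac{G_0'}{G_0}\Big)(u)=u\,\frac{d}{du}\log\frac{G_0'(u)}{G_0(u)} .
$$
So $g'/g$ is constant on an interval. Analyticity gives $g(z)=e^{b(z-1)}$. ∎

The first half is a version, with feedback, of the classical Poisson output property of infinite-server queues [16]. The same mechanism underlies the cluster representation of Hawkes processes [17]. The release law (1) is never Poisson, so we now compute what it costs.

## 3 Deriving a Riccati equation for the hidden pools

From now on we make the following assumption, which holds in Eq. (1) whenever $h\ge1$ and $0<p<1$.

**Assumption B.** Each release law is bounded by an integer $h$ and has positive variance.

Constants $C$ depend only on the release laws, on $\tau^E,\tau^I$, and on the order of any moment involved. They do not depend on $N$, $n_0$, $T$, $K$, $\Gamma$ or the voltage dynamics. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

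### 3.1 Differential equations for pending kick pools

For each connection, supplement Eq. (2) by
$$
dD=\frac{\mu-2D}{\tau}\,dt+\sigma^2dA,\qquad
d\Pi=-\frac{\Pi^2}{\tau\mu}\,dt+\sigma^2dA,\qquad D(0)=\Pi(0)=\sigma^2n_0. \tag{5}
$$
The equations for $\mu$ and $D$ are the mean and variance equations of [1], driven by the actual spikes. The Riccati variable $\Pi$ will approximate the variance that remains after a neuron's own kicks have been observed. Define
$$
V=D-\Pi,\qquad \rho=\frac\Pi\mu,\qquad \nu=1+\mu,\qquad \boxed{\ \ell=\frac{D-\Pi}{2\tau\mu}\ } \tag{6}
$$
and the small parameter
$$
\varepsilon=\max_Q\,(N^Q)^{-1/2}+\max_{Q,R}\,\sup_{t\le T}\big\|\nu^{QR}(t)^{-1/2}\big\|_4 .
$$
It is small when the populations are large and, at each time, the pools are large with high probability.

Between spikes, $\tau\rho'=\rho(1-\rho)$ and $\tau(D/\mu)'=1-D/\mu$. A spike replaces each ratio by a convex combination of itself and $F$. Hence
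$$
\min(1,F)\le\rho,\ D/\mu\le\max(1,F)\le h. \tag{7}
$$
Moreover, $V$ has no jumps, $V(0)=0$, and
$$
\tau V'=-2V+(\rho-1)^2\mu. \tag{8}
$$
Thus $0\le\ell\le C$.

### 3.2 Closing the conditional moment equations

Fix one pool, and take $\tau=1$ in calculations that involve only that pool. Let $m,P,\kappa$ be its conditional mean, variance and third cumulant. Let $Y$ count its kicks, and put $dM=dY-m\,dt$. Then $M$ is a martingale relative to the record. Coefficients of $dY$ and $dM$ are always evaluated just before the event.

We use the following published result.

**Sector theorem** (Sendov and Sendov [13]). *Let $0<\theta\le\pi$. If a nonconstant polynomial with nonnegative coefficients has no zero in $\{z\ne0:|\arg z|<\theta\}$, then neither does its derivative.*

**Lemma 2.** *Along every possible record, $P\le3hm$ and $|\kappa|\le3hP$.*

*Proof.* If $z\ne0$ and $|\arg z|<\pi/h$, the numbers $1,z,\dots,z^h$ lie in an open half-plane bounded by a line through the origin. So $g(z)\ne0$. Absence of zeros in this sector is preserved by positive rescaling and by multiplication by $g$. By the sector theorem, it is also preserved by differentiation. By Lemma 1, $G$ never has a zero there. Lemma A1 of the Appendix now gives both bounds, since $8h/\pi<3h$. ∎

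Set $\gamma=P/m$ and $\beta=\kappa/m-\gamma^2$, with both equal to zero when $m=0$. Lemma 2 gives $0\le\gamma\le3h$ and $|\beta|\le18h^2$.

The cumulants are the derivatives at zero of $\psi(w)=\log G(e^w)$. During silence, $m'=-P$ and $P'=-\kappa$. A kick replaces $\psi$ by $\psi+\log\psi'-w$ plus a constant, so it adds $\gamma-1$ to $m$ and $\beta$ to $P$. Compensating the kicks gives the exact equations
$$
dm=-m\,dt+b\,dA+(\gamma-1)\,dM,\qquad
dP=-\gamma P\,dt+\sigma^2dA+\beta\,dM. \tag{9}
$$
The third cumulant has cancelled from the drift. It survives only in a bounded martingale coefficient.

Put $x=m-\mu$ and $y=P-\Pi$. Both start at zero, and subtraction removes the spike train:
$$
dx=-x\,dt+(\gamma-1)\,dM,\qquad
dy=\big[-(\gamma+\rho)y+\gamma\rho x\big]dt+\beta\,dM. \tag{10}
$$
This cancellation is why no assumption on synchrony is needed.

**Lemma 3.** *Let $X=x/\sqrt\nu$ and $W=y/\sqrt{1+\Pi}$. For every finite $k$, $\sup_{t\ge0}(\|X\|_k+\|W\|_k)\le C$.*

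*Proof.* We apply Lemma A2, a moment bound for damped jump processes. Release only increases the two denominators, so it only shrinks $|X|$ and $|W|$. Note also that $m/\nu\le1+|X|$.

The process $X$ has damping $1-\mu/(2\nu)\ge1/2$ and no forcing. Its martingale jumps are bounded, with variance rate at most $C(1+|X|)$. For even $k$, the finite number $u=\sup_{t\le T}\|X\|_k$ therefore satisfies $u\le C(1+\sqrt u)$. So $u\le C$.

The process $W$ has damping
$$
\gamma+\rho-\frac{\rho\Pi}{2(1+\Pi)}\ge\tfrac12\min(1,F).
$$
By Eq. (7), $1+\Pi$ and $\nu$ are comparable. Hence the forcing is at most $C|X|$, the martingale jumps are bounded, and the variance rate is at most $C(1+|X|)$. Lemma A2 applies again. ∎

### 3.3 Conditional means are Gaussian across a population

Define Hermite polynomials by $e^{\xi x-\xi^2V/2}=\sum_n\mathrm{He}_n(x;V)\,\xi^n/n!$. They satisfy
$$
\partial_V\mathrm{He}_n=-\tfrac12\partial_x^2\mathrm{He}_n,\qquad
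(x\partial_x+2V\partial_V)\mathrm{He}_n=n\,\mathrm{He}_n. \tag{11}
$$
For $n\ge1$, $\mathrm{He}_n(\cdot\,;V)$ has mean zero under $\mathcal N(0,V)$. Fix a population $Q$, and put $s^R=V^{QR}/\nu^{QR}\in[0,h]$.

**Lemma 4.** *For $(n,n')\ne(0,0)$ and $t\le T$,*
$$
\Big\|\frac1{N^Q}\sum_{i\in Q}\mathrm{He}_n(X_i^E;s^E)\,\mathrm{He}_{n'}(X_i^I;s^I)\Big\|_2\le C\varepsilon .
$$

*Proof.* Consider one pool. By Eqs. (8), (10), (11) and Taylor's formula, the drift of $\mathrm{He}_n(x;V)$ is
$$
-n\,\mathrm{He}_n+\tfrac12\big[(\gamma-1)^2m-(\rho-1)^2\mu\big]\partial_x^2\mathrm{He}_n
+m\cdot O\big(\nu^{(n-3)/2}(1+|X|)^n\big).
$$
The function $(m,P)\mapsto(P-m)^2/m$ is Lipschitz on the convex cone $0\le P\le3hm$, which also contains $(\mu,\Pi)$. The square bracket is therefore at most $C(|x|+|y|)$ in absolute value.

Now put $U=\mathrm{He}_n(X;s)=\nu^{-n/2}\mathrm{He}_n(x;V)$. Apart from release,
$$
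dU=(-\alpha U+u)\,dt+\xi\,dM,\qquad \alpha=n-\frac{n\mu}{2\nu}\ge\frac n2,
$$
$$
|u|+|\xi|\le C\nu^{-1/2}(1+|X|+|W|)^{n+1}.
$$
Release multiplies $U$ by $(\nu(t-)/\nu(t))^{n/2}\le1$. This factor and $\alpha$ are common to the whole population.

Kicks from different pools never coincide. Thus the average in the statement obeys an equation of the same form. It starts at zero and has damping at least $n/(2\tau^E)+n'/(2\tau^I)$. By Hölder's inequality and Lemma 3, its forcing has $L^2$ norm at most $C\varepsilon$. Its variance rate is $(N^Q)^{-2}$ times a sum of $2N^Q$ terms of bounded mean. The $L^2$ part of Lemma A2 completes the proof. ∎

## 4 The Riccati equation determines the minimal loss

### 4.1 The loss with $K$ classes

For a probability measure $\Lambda$ on $\mathbb R^2$, define its quantization error
$$
e_K(\Lambda)=\inf_{c_1,\dots,c_K}\int\min_k|z-c_k|^2\,\Lambda(dz).
$$
Write $e_K(u,v)$ when $\Lambda=\mathcal N(0,\operatorname{diag}(u,v))$. In particular, $e_1(u,v)=u+v$.

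**Theorem 2.** *Under Assumption B, for all $K\ge1$ and $T>0$,*
$$
\Big|L_K(T)-\sum_QN^Q\,\mathbb E\int_0^Te_K\big(\ell^{QE}(t),\ell^{QI}(t)\big)\,dt\Big|\le NT\,\eta(\varepsilon).
$$
*The function $\eta$ depends only on the release laws and synaptic timescales, and $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. For one class,*
$$
\Big|L_1(T)-\sum_{Q,R}N^Q\,\mathbb E\int_0^T\ell^{QR}(t)\,dt\Big|\le CNT\varepsilon. \tag{12}
$$

*Proof.* Fix $Q$ and $t$. We estimate the integrand in Eq. (4).

**Reduction to squared distances.** For $u\ge-1$, Taylor's formula gives
$$
\Big|\varphi(1+u,1)-\frac{u^2}2\Big|=|u|^3\int_0^1\frac{r(1-r)}{1+ru}\,dr\le\frac{|u|^3}2 .
$$
For any partition and either synapse type,
$$
\sum_i\varphi(m_i,\bar m_i)=\sum_i\big[\varphi(m_i,\nu)-\varphi(\bar m_i,\nu)\big].
$$
Expand both terms on the right. Jensen's inequality gives $\sum_i|\bar m_i-\nu|^3\le\sum_i|m_i-\nu|^3$, so
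$$
\Big|\sum_i\varphi(m_i,\bar m_i)-\frac12\sum_i(X_i-\bar X_i)^2\Big|
\le\sum_i\frac{|m_i-\nu|^3}{\nu^2}\le\nu^{-1/2}\sum_i(1+|X_i|)^3.
$$
The right side does not depend on the partition, and its mean is at most $CN^Q\varepsilon$.

Let $\Lambda$ be the empirical law of the points $(X_i^E/\sqrt{2\tau^E},\,X_i^I/\sqrt{2\tau^I})$, $i\in Q$. The least within-class sum of squares of these points is $N^Qe_K(\Lambda)$. Hence the minimum in Eq. (4) equals $N^Qe_K(\Lambda)$, with mean absolute error at most $CN^Q\varepsilon$.

**One class.** Let angle brackets denote population averages. The empirical variance of $X$ is
$$
s+\langle\mathrm{He}_2(X;s)\rangle-\langle\mathrm{He}_1(X;s)\rangle^2 .
$$
By Lemma 4, it differs from $s$ by at most $C\varepsilon$ in mean. Also $|s-V/\mu|\le C/\nu$. Summing and integrating gives Eq. (12).

**Several classes.** Let $\mathcal W$ be the quadratic Wasserstein distance, and let $\mathcal G$ be the centered Gaussian law with independent coordinates of variances $s^R/(2\tau^R)$.

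For each $\delta>0$ there is an integer $k$ with the following property, uniformly for $(s^E,s^I)\in[0,h]^2$. If all Hermite averages of total degree $1,\dots,k$ are at most $1/k$ in absolute value, then $\mathcal W(\Lambda,\mathcal G)\le\delta$. Otherwise, take counterexamples for $k\to\infty$ along which $(s^E,s^I)$ converges. All their moments converge to those of a Gaussian law, possibly degenerate. That law is determined by its moments, so we have weak convergence together with convergence of second moments. This is convergence in $\mathcal W$, a contradiction.

By Lemma 4 and Chebyshev's inequality, the condition on the averages fails with probability at most $C_\delta\varepsilon^2$. Lemma 3 gives $\mathbb E\,\mathcal W(\Lambda,\mathcal G)^4\le C$. Therefore
$$
\mathbb E\,\mathcal W(\Lambda,\mathcal G)^2\le\inf_{\delta>0}\,(\delta^2+C'_\delta\,\varepsilon),
$$
and the right side tends to zero with $\varepsilon$. The mean squared distance between $\mathcal G$ and $\mathcal N(0,\operatorname{diag}(\ell^{QE},\ell^{QI}))$ is at most $C\varepsilon^2$.

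Finally, $\sqrt{e_K}$ is 1-Lipschitz in $\mathcal W$, because distance to a set is 1-Lipschitz. Also $e_K$ is at most the second moment. The Cauchy–Schwarz inequality now gives the claim, uniformly in $K$. ∎

For $u,v>0$, the theorems of Zador and Fejes Tóth [18] give
$$
\lim_{K\to\infty}K\,e_K(u,v)=\frac{20\pi}{9\sqrt3}\sqrt{uv}.
$$
When both synapse types lose information, the leading loss thus decreases only as $1/K$, even with optimally chosen classes.

### 4.2 A linear correction removes the leading loss

Give each pool one variable computed from the record:
$$
d\hat m=-\frac{\rho\,\hat m}{\tau}\,dt+(\rho-1)\,dY+b\,dA,\qquad \hat m(0)=\mu(0). \tag{13}
$$
The *corrected model* uses the kick rate $\max(\hat m,\nu/2)/\tau$, with the true intrinsic rates and outcome laws.

**Theorem 3.** *Under Assumption B, the corrected model satisfies $\mathrm{KL}(\mathbf P_T\|\widetilde{\mathbf P}_T)\le CNT\varepsilon^2$.*

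*Proof.* Take $\tau=1$ and put $Z=m-\hat m$. Equations (9) and (13) give
$$
dZ=-\rho Z\,dt+(\gamma-\rho)\,dM,\qquad (\gamma-\rho)m=y-\rho x .
$$
The martingale jumps are bounded, and their variance rate is $q=(\gamma-\rho)^2m$.

If $m\ge\nu/2$, then $q\le C(X^2+W^2)$. If $m<\nu/2$, then $1-x>\nu/2$, so $\nu\le8(1+X^2)$ and $q\le C(1+X^2)$. Lemmas 3 and A2 give $\|Z\|_4\le C$.

Put $r=\max(\hat m,\nu/2)$. The same two cases show that
$$
|m-r|\le|Z|+(\nu/2-m)^+\le|Z|+4(1+X^2).
$$
Since $\varphi(m,r)\le(m-r)^2/r$,
$$
\mathbb E\varphi(m,r)\le2\,\|m-r\|_4^2\,\|\nu^{-1}\|_2\le C\varepsilon^2 .
$$
Sum over the pools and use Eq. (3). ∎

If $F=1$, then $\rho\equiv1$ by Eq. (7), and $\hat m=\mu$ for every neuron. The corrected model then needs no individual variables for that connection.

### 4.3 Dependence on the network size

**Corollary.** *Fix $T>0$, $K\ge1$, the synaptic timescales, and release laws satisfying Assumption B. Let $N\to\infty$, with $N^E$, $N^I$ and $n_0$ all of order $N$. The voltage dynamics may depend on $N$, provided the expected number of spikes in $[0,T]$ is $O(N)$.*

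1. *If $F^{QR}\ne1$ for some connection, then $L_K(T)=\Theta(N)$.*
2. *If $F^{QR}=1$ for all four connections, the mean-driven model loses $O(1)$ nats in total.*

*Proof.* Since $\mu(t)\ge bn_0e^{-T/\tau}$, we have $\varepsilon=O(N^{-1/2})$. For large $N$ we also have $\mu\ge1$, and hence $\mu\ge\nu/2$, throughout $[0,T]$. In case 2 the corrected model is then the mean-driven model, and Theorem 3 applies.

In case 1, the upper bound follows from Theorem 2 and $\ell\le C$. For the lower bound, take a connection with $F\ne1$ and put $\Delta=\Pi-\mu$. Then
$$
d\Delta=-\frac{1+\rho}{\tau}\Delta\,dt+(F-1)b\,dA,\qquad \Delta(0)=(F-1)bn_0 .
$$
Every jump has the sign of $\Delta(0)$. So $|\Delta|\ge cN$ on $[0,T]$, with $c>0$ independent of $N$. By Markov's inequality, $\sup_{t\le T}\mu\le c'N$ with probability at least $1/2$. On this event, the source term $\Delta^2/\mu$ in Eq. (8) is at least $c^2N/c'$. Thus $\ell$ is bounded below by a positive constant on $[T/2,T]$. Projection onto a coordinate gives $e_K(u,v)\ge\max(u,v)\,e_K(1,0)$, and $e_K(1,0)>0$. Theorem 2 finishes the proof. ∎

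With an exponential refractory period of fixed mean $\tau^{\rm ref}>0$, the expected spike count is at most $N(1+T/\tau^{\rm ref})$. The Corollary therefore covers the networks of [1] when weights and bin size both scale as $1/N$ and the initial pools are of order $N$.

Case 2 has consequences for observable dynamics. For any event $\mathcal A$ of the record, data processing gives
$$
\mathbf P_T(\mathcal A)\,\log\frac1{\widetilde{\mathbf P}_T(\mathcal A)}\le\mathrm{KL}(\mathbf P_T\|\widetilde{\mathbf P}_T)+\log2 .
$$
Hence any statement about voltages, firing rates or spiking clusters on $[0,T]$ whose probability tends to one in the mean-driven model also has probability tending to one in the network.

### 4.4 Steady firing and synchrony

It remains to evaluate $\ell$. The following statements concern Eqs. (2) and (5) along a given spike train. Put
$$
\ell_*=\frac{(\sqrt F-1)^2}{4\tau}. \tag{14}
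$$

**Proposition.** *Under Assumption B:*

1. *If $|\mu(t)/\bar\mu-1|\le\delta\le1/2$ on $[t_0,t_1]$ for a constant $\bar\mu>0$, then $|\ell(t)-\ell_*|\le C(\delta+e^{-c(t-t_0)})$ there, with $c=\min(\sqrt F,2)/\tau$.*
2. *If $\mu(T)/\int_0^T\mu\to0$ as $T\to\infty$, then $\liminf_{T\to\infty}\int_0^T\mu\ell\big/\int_0^T\mu\ge\ell_*$.*
3. *If $A$ consists of equal instantaneous volleys with period $\omega\tau$, the positive periodic solution satisfies*
$$
\int_{\rm cycle}\ell\,dt=\frac{F-1}2\tanh\frac\omega2+\frac\omega2-\operatorname{arsinh}\Big(\sqrt F\sinh\frac\omega2\Big). \tag{15}
$$

*Proof.* Take $\tau=1$ and write $\chi=D/\mu$. The functions $\Pi-F\mu$ and $D-F\mu$ have no jumps, and
$$
(\Pi-F\mu)'=\mu(F-\rho^2),\qquad (D-F\mu)'=\mu(1+F-2\chi). \tag{16}
$$

1. Put $\tilde\rho=F+(\Pi-F\mu)/\bar\mu=\rho+O(\delta)$, and define $\tilde\chi$ from $D$ in the same way. Then
$$
\tilde\rho'=-(\rho+\sqrt F)(\tilde\rho-\sqrt F)+O(\delta),\qquad
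\tilde\chi'=-2\Big(\tilde\chi-\frac{1+F}2\Big)+O(\delta).
$$
Integrate these equations and use $\ell=(\chi-\rho)/2$.

2. Integrate Eq. (16). By Eq. (7), the boundary terms are $O(\mu(T))$. The $\mu$-weighted averages of $\rho^2$ and $\chi$ therefore tend to $F$ and $(1+F)/2$. By the Cauchy–Schwarz inequality, the weighted average of $\rho$ has upper limit at most $\sqrt F$.

3. Put $u=e^{-\omega}$, and use $-$ and $+$ for values before and after a volley. Periodicity gives $\mu_-=u\mu_+$. Hence $\chi_+=u\chi_-+(1-u)F$, and likewise for $\rho$. Since $\chi_--1=u(\chi_+-1)$, we obtain $\int(\chi-1)=(F-1)\tanh(\omega/2)$.

   The logistic equation for $\rho$ gives $\rho_-=\rho_+/\lambda$ and $\int(\rho-1)=\log\lambda$, where $\lambda=u+(1-u)\rho_+$. The jump condition becomes $(\lambda-u)^2=F(1-u)^2\lambda$. Writing $\lambda=ue^{\vartheta}$ with $\vartheta>0$, this reads $\sinh(\vartheta/2)=\sqrt F\sinh(\omega/2)$. Equation (15) follows. ∎

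Steady firing thus minimizes the activity-weighted value of $\ell$. Widely separated volleys concentrate the loss in time: as $\omega\to\infty$, Eq. (15) tends to $(F-1-\log F)/2$ per volley.

## 5 Comparison with previous population methods

### 5.1 Comparison with the fast decorrelation assumption

Chang et al. use fast decorrelation to make pools independent of voltages. They caution that this may fail for slow synapses or low rates [1].

For the loss defined here, fast decorrelation is neither necessary nor sufficient. With Poisson release, Theorem 1 gives exact conditional independence even for slow synapses and low rates. With $F\ne1$ and large steady pools, Eq. (14) shows that a fixed amount is lost in each synaptic time constant. Faster synapses then raise the loss per unit time.

Table 1 evaluates Eq. (14) at the standard values $p=0.8$ and $\tau^E=2$ ms of [1].

| Kicks per transmitted spike, $h$ | 1 | 2 | 5 | 20 | 100 |
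|---|---|---|---|---|---|
| Fano factor $F$ | 0.2 | 0.4 | 1 | 4 | 20 |
| $\ell_*$ (nats per neuron per second) | 38 | 17 | 0 | 125 | 1507 |

*Table 1. Leading-order loss from one excitatory connection, for large populations and large steady pools.*

The best choice is to cut each transmitted spike into $1/(1-p)$ kicks, here five, with a kick size suited to that connection. Smaller kicks follow the continuous conductance more closely, but make a shared drive more costly.

### 5.2 Comparison with moment closures

Greven, Ranft and Schwalger [19] derive mean and variance equations for annealed networks through a Gaussian approximation. Their variance plays the role of $D$. Theorem 2 shows that the loss depends on $D-\Pi$, the part of the variance that a neuron's own history reveals. Pools can fluctuate strongly while this difference is zero.

Bronstein and Koeppl [11] reduce jump processes by closing the filtering equations. Moor et al. [12] compute Gaussian information rates that keep track of individual reaction channels, as our record does. Equation (13) is a Kalman–Bucy-type closure in this spirit. Lemma 2 supplies the bound that makes it rigorous inside a recurrent network, and Theorem 2 gives a matching lower bound for every $K$-class model.

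## 6 Discussion

**Effectiveness.** In the setting of the Corollary, a shared drive loses order $N$ nats in general and a bounded amount when all Fano factors equal one. With Poisson release it loses nothing, at any size. The way a spike is cut into kicks is partly the modeler's choice, so these results also give a rule for building Markov networks that coarse-grain well.

**Limitations.** Our upper bounds pass to voltage traces, neuron counts and spike rasters by data processing. The lower bounds concern the full record, including kicks that leave the voltage unchanged. They do not imply an error in mean firing rates, and they do not conflict with the numerical agreement reported in [1]. The minimal loss for counts or rasters alone remains open.

Classes must be functions of the record, so models that give each neuron its own hidden random variables are not covered. Our constants depend on $h$, which is fixed as the pools grow. We have not estimated the separate errors of discretizing the continuous neuron or of passing from counts to differential equations.

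**Mathematical advantages.** The sector argument uses only the three operations of Lemma 1. It requires no stationarity, no mean-field limit for the voltages and no regularity at threshold. The loss can therefore be evaluated from population spike trains by adding one Riccati equation to each pair of pool equations in [1].

## Appendix

### A1 Cumulant bounds from a zero-free sector

The reflection argument below is taken from Michelen and Sahasrabudhe [14, Sect. 4]. The coefficient estimate is the classical one for typically real functions.

**Lemma A1.** *Let $G$ be a polynomial probability generating function with no zero in $\{z\neq0:|\arg z|<\theta\}$, where $0<\theta\le\pi$. Its first three cumulants satisfy $P\le8m/\theta$ and $|\kappa|\le8P/\theta$.*

*Proof.* The function $\psi(w)=\log G(e^w)$ is analytic for $|\operatorname{Im}w|<\theta$. Put $u(x,y)=\operatorname{Re}\psi(x+iy)$ and $f=\psi'$.

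Fix $0<c<\theta/2$. The function $u(x,y)-u(x,2c-y)$ is harmonic on the strip $0\le y\le c$. It is bounded there, because $G$ is asymptotic to a monomial at zero and at infinity. It vanishes on $y=c$. It is nonnegative on $y=0$, because $G$ has nonnegative coefficients. By the maximum principle it is nonnegative throughout the strip, so $\partial_yu(x,c)\le0$. Equivalently, $\operatorname{Im}f(x+ic)\ge0$.

Fix a real $x$ and $0<r<\theta/2$. The Taylor coefficients $a_n$ of $f$ at $x$ are real, so for $n\ge1$,
$$
a_nr^n=\frac2\pi\int_0^\pi\operatorname{Im}f(x+re^{i\phi})\,\sin n\phi\,d\phi .
$$
Since $|\sin2\phi|\le2\sin\phi$ on $[0,\pi]$, we get $|a_2|\,r\le2a_1$. Letting $r\uparrow\theta/2$ gives
$$
|f''(x)|\le\frac8\theta f'(x).
$$
At $x=0$ this is the bound on $\kappa$. It also implies $f'(x)\ge Pe^{8x/\theta}$ for $x\le0$. Since $f\ge0$ on the real line,
$$
m=f(0)\ge\int_{-\infty}^0f'(x)\,dx\ge\frac{\theta P}8. \qquad ∎
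$$

### A2 Moments of damped jump processes

**Lemma A2.** *Let $M_j$ be compensated counting processes with intensities $\lambda_j$ and no common jumps. Suppose that $Z(0)=0$ and*
$$
dZ=(-\alpha_tZ+u_t)\,dt+\sum_j\xi_j\,dM_j,\qquad \alpha_t\ge\alpha>0,
$$
*except that after any event $Z$ may also be multiplied by a factor in $[0,1]$. Assume that the $\xi_j$ are predictable, and that the suprema of all these quantities on $[0,T]$ have finite moments. Put $q=\sum_j\xi_j^2\lambda_j$. Then*
$$
\sup_{t\le T}\|Z\|_2\le C_\alpha\sup_{t\le T}\big(\|u\|_2+\|\sqrt q\|_2\big).
$$
*If also $|\xi_j|\le J$ for a constant $J$, then for every even $k\ge2$,*
$$
\sup_{t\le T}\|Z\|_k\le C_{\alpha,k}\sup_{t\le T}\big(\|u\|_k+\|\sqrt q\|_k+J\big).
$$

*Proof.* The extra multiplications can only decrease $Z^k$. For $|\xi|\le J$,
$$
(Z+\xi)^k-Z^k-kZ^{k-1}\xi\le C_k\,(|Z|^{k-2}+J^{k-2})\,\xi^2 .
$$
The drift of $e^{\alpha t}Z^k$ is therefore at most
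$$
e^{\alpha t}\Big[-(k-1)\alpha Z^k+k|Z|^{k-1}|u|+C_k(|Z|^{k-2}+J^{k-2})\,q\Big].
$$
By Young's inequality, this is at most $C_{\alpha,k}\,e^{\alpha t}(|u|^k+q^{k/2}+J^k)$. Integrate and take expectations. For $k=2$ the jump remainder is exactly $\xi^2$, so $J$ is not needed. ∎

In every application above, the processes are bounded on $[0,T]$ by a polynomial in the number of events. The moment hypothesis therefore follows from Section 2.1.
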